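# Layerwise flat oceans: a sharp approximation threshold for ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact flat ocean is a convex set of parameters on which a network's outputs on a dataset stay constant. Lanzillotta and Hofmann construct such sets greedily, one layer at a time, and leave their maximum dimension open. We determine how far this construction can be improved in polynomial time, in the worst case over rational ReLU networks with $L$ hidden layers and any number of outputs. The greedy method can miss the largest layerwise ocean by a factor arbitrarily close to $L+1$, whichever layer order it uses. An algorithm that optimizes two layers at a time loses at most a factor $(L+1)/2$, and for every $L\ge2$ any smaller constant factor is NP-hard to achieve. When layers may be coupled, no factor is achievable unless P = NP. With two hidden layers, one output and $p$ parameters, it is NP-hard to distinguish an exact ocean of dimension $p^{1-\eta}$ from no exact ocean at all, for every fixed $0<\eta<1$. For bias-free linear networks of any depth, a minimum cut finds the largest layerwise ocean.

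## 1 INTRODUCTION

A finite dataset often leaves many of a network's weights undetermined. Work on local identifiability studies this freedom through path representations and rank conditions (Stock and Gribonval, 2021; Bona-Pellissier et al., 2022). The freedom it finds may be curved, whereas optimizing a second objective at fixed outputs is easiest over a convex set.

Lanzillotta and Hofmann (2026) call convex output-preserving sets *flat oceans*. They concentrate on *layerwise* oceans, in which the layers can be edited independently. Their algorithm visits the layers in some order and gives each one every direction compatible with the earlier choices. The result is maximal under inclusion, but its dimension depends on the order. They leave three problems open: finding the maximum layerwise dimension in nonlinear networks, finding the maximum when layers are coupled, and solving their subspace recursion for deep linear networks efficiently (their Section 4.2 and Appendix F.2).

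**Our contributions.** We settle the worst-case approximability of these three problems.

| Networks | Oceans | Best polynomial-time factor | Result |
|---|---|---|---|
| Bias-free linear, any depth | layerwise | $1$ | Theorem 3 |
| ReLU, $L$ hidden layers | layerwise | $(L+1)/2$ | Theorems 2 and 7 |
| ReLU, two hidden layers, one output | unrestricted | none | Theorem 9 |

The lower bounds assume P ≠ NP, and the one in the second row lets the number of outputs grow. The greedy method with its best order has worst-case factor exactly $L+1$ (Proposition 6). Its guarantee can therefore be improved by a factor of two, and by no more.

Our main tool is a realization theorem. It turns any system of equations that is affine in each layer and solved by zero into the invariance conditions of a fully connected ReLU network, up to a lower-order number of dimensions. All weights and biases remain editable.

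## 2 SETUP AND DEFINITIONS

### 2.1 Oceans and invariant subspaces

**Notation.** An MLP has widths $n_0,\dots,n_{L+1}$, weight matrices $W_1,\dots,W_{L+1}$, biases, and $p$ parameters in total. Layer $L+1$ is the affine readout. A *ReLU instance* consists of rational parameters $\theta_0$ and $s$ rational inputs on which no hidden preactivation is zero. Running times count bit operations.

**Definition 1 (Flat ocean; Lanzillotta and Hofmann).** An *$\varepsilon$-flat ocean* is a convex set of positive dimension, with $\theta_0$ in its relative interior, on which the root-mean-square change of the sampled outputs is at most $\varepsilon$. It is *exact* if $\varepsilon=0$.

Fix a sample with input $h_0$ and hidden activations $h_1,\dots,h_L$. Let $S_\ell$ be the diagonal 0/1 matrix of active units, and put $S_{L+1}=I$. An edit $w$ adds $A_\ell$ to the weights and $a_\ell$ to the biases of layer $\ell$. With the gates held fixed, the changes propagate by

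$$
\delta_0=0,\qquad \delta_\ell=S_\ell\big((W_\ell+A_\ell)\delta_{\ell-1}+A_\ell h_{\ell-1}+a_\ell\big). \tag{1}
$$

The *frozen response* $\Delta(w)$ lists $\delta_{L+1}$ over all samples. A subspace of edits is *invariant* if $\Delta$ vanishes on it. It is *layerwise* if it is a direct sum of single-layer subspaces. The *atomic kernel* $K_\ell$ is the space of edits to layer $\ell$ alone that have zero response.

The polynomial $\Delta$ equals the true output change near zero. Hence the direction spaces of exact oceans are exactly the nonzero invariant subspaces, as Lanzillotta and Hofmann observe. We write $k$ for the largest dimension of an invariant subspace and $k^{\rm lw}$ for the largest layerwise dimension.

### 2.2 Proof strategy

Two layers interact through bilinear equations, and compatible subspaces for such equations can be optimized exactly. Three layers can encode hypergraph independence. The difficulty is that a fully connected network has many parameters besides those carrying the encoding, and these could supply a large ocean of their own. We remove most of them with test samples and make the rest negligible by replication.

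**Paper structure.** Section 3 gives the algorithms, Section 4 the realization theorem, and Section 5 the lower bounds. Appendix A contains all proofs.

## 3 EFFICIENT CONSTRUCTIONS

### 3.1 Two layers at a time

For two layers, the task is to find subspaces of largest total dimension on which given bilinear forms vanish. This is the noncommutative rank problem. We solve it for every pair of layers and keep the best answer.

**Theorem 2 (Pairwise construction).** A deterministic polynomial-time algorithm finds, for any ReLU instance with $L\ge1$ hidden layers, a layerwise invariant subspace of dimension at least $2k^{\rm lw}/(L+1)$. For one hidden layer it is optimal.

Proof: Appendix A.1.

### 3.2 Deep linear networks

For linear networks, the recursion of Lanzillotta and Hofmann ranges over continuously varying subspaces. In suitable bases, coordinate subspaces suffice, and the objective becomes the capacity of a cut.

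**Theorem 3 (Linear networks).** For a bias-free linear network of any depth with rational weights and data, a layerwise invariant subspace of maximum dimension can be found in polynomial time, using linear algebra and one minimum cut.

Proof: Appendix A.2.

## 4 EQUATIONS AS NETWORKS

**Definition 4 (Layered system).** Take variables divided into blocks $1,\dots,L+1$, with $L\ge1$. A *layered system* is a finite list of rational polynomials, written as sums of monomials. They have no constant terms, and each monomial has degree at most one in each block.

The last block is doubled. A point of $Y=Y_1\oplus\dots\oplus Y_{L+1}$ assigns one real number to each variable in blocks $1,\dots,L$ and a pair of real numbers to each variable in block $L+1$. It lies in the *solution set* $Z$ if all the polynomials vanish when the first entries of the pairs are used, and also when the second entries are used.

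The doubling reflects the two outputs of our basic gadget. Write $k(Z)$ for the largest dimension of a linear subspace contained in $Z$. Write $k^{\rm lw}(Z)$ for the same maximum over layerwise subspaces, meaning those that split over the blocks.

**Theorem 5 (Realization).** From a layered system one can compute, in polynomial time, a polynomially bounded integer $C$ with the following property. For every $N\ge2$, in time polynomial in $N$ and the size of the system, one can construct a ReLU instance with $L$ hidden layers, $2N$ outputs and $p\le CN^2$. It comes with an injective linear map $\hat\iota:Y^{N^2}\to\mathbb R^p$, sending block $\ell$ into layer $\ell$, such that:

- **(a)** If $M\subseteq Z$ is a layerwise subspace, then $\hat\iota(M^{N^2})$ is invariant.
- **(b)** If $\hat M$ is any invariant subspace, then $\hat M\cap\operatorname{im}\hat\iota$ has codimension at most $CN$ in $\hat M$ and lies in $\hat\iota(Z^{N^2})$.

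In particular,

$$
N^2k^{\rm lw}(Z)\le k^{\rm lw}\le k\le N^2k(Z)+CN. \tag{2}
$$

The proof first treats networks whose activations can be prescribed freely on each sample (Appendix A.3). Each monomial gets a path of twin units, and test samples force all copies of a variable to agree. We then pack $N^2$ edge-disjoint copies of this network into $N$ copies of its units (Appendix A.4). A set of control units, whose size does not depend on $N$, supplies the prescribed activations. The control weights and the biases account for the term $CN$.

## 5 LIMITS OF EFFICIENT CONSTRUCTIONS

### 5.1 The greedy method

The greedy method takes the whole atomic kernel of the first layer it visits. Since $k^{\rm lw}\le\sum_\ell\dim K_\ell$, starting at the largest kernel gives at least $k^{\rm lw}/(L+1)$ dimensions. Trying all orders does not improve this guarantee.

**Proposition 6 (Every order can fail).** For every $L\ge1$ and $\eta>0$ there is a ReLU instance with $k^{\rm lw}>0$ on which every greedy order returns at most $(1+\eta)k^{\rm lw}/(L+1)$ dimensions.

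Proof: Appendix A.5.

### 5.2 The layerwise threshold

**Theorem 7 (Sharp threshold).** Fix $L\ge2$ and $0<\eta<1/2$. Given a ReLU instance with $L$ hidden layers and an unrestricted number of outputs, together with a number $\kappa\ge p^{1-\eta}$, it is NP-hard to distinguish between

$$
\text{(A)}\quad k^{\rm lw}\ge\Big(\frac{L+1}{2}-\eta\Big)\kappa
\qquad\text{and}\qquad
\text{(B)}\quad k\le\kappa .
$$

Proof: Appendix A.5.

Case (B) bounds all invariant subspaces. Thus, unless P = NP, an algorithm cannot beat the factor in Theorem 2 even if it may return a coupled ocean. The gap also survives a prescribed radius and output tolerance, provided the instance may be rescaled.

**Corollary 8 (Radius and tolerance).** Fix rational $r,\varepsilon>0$. The instances in Theorem 7 can be rescaled, keeping polynomial bit length, so that the following holds. In case (A), the true outputs are constant on the radius-$r$ ball of a layerwise subspace of the stated dimension. In case (B), every subspace whose radius-$r$ ball is $\varepsilon$-flat has dimension at most $\kappa$.

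Proof: Appendix A.6.

### 5.3 Coupled oceans

Coupling lets us identify variables in different layers, which turns bilinear equations into quadratic ones. With two hidden layers we can also eliminate the error term in (2).

**Theorem 9 (Coupled oceans).** Fix $0<\eta<1$. For ReLU instances with two hidden layers and one output, it is NP-hard to distinguish $k\ge p^{1-\eta}$ from $k=0$. This holds even when $k^{\rm lw}=0$.

Proof: Appendix A.7.

In particular, it is NP-hard to decide whether $\theta_0$ lies in the interior of any output-preserving segment.

## 6 RELATED WORK

**Flat oceans.** The definitions, the greedy method and the description of linear layerwise oceans by propagated subspaces are due to Lanzillotta and Hofmann (2026). For one hidden layer without biases, they give a closed form in the linear case and an optimization over subspaces in the gated case. We know of no earlier hardness result for the maximum dimension.

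**Vanishing subspaces.** Noncommutative rank is computable in polynomial time (Garg et al., 2016; Ivanyos et al., 2018). Hamada and Hirai (2017) study the associated vanishing subspace problem. Bei et al. (2019) relate isotropic subspaces to independent sets, proving NP-hardness in general and reducing the bipartite case to noncommutative rank. Theorem 2 is an application of this theory.

**Independent sets.** Hochbaum (1983) obtained factor $q/2$ for independent sets in graphs with a given $q$-coloring. Feige and Reichman (2011) proved it optimal under the Unique Games Conjecture, for which OpenAI (2026) has released a proof. Those results could also serve as the input to Theorem 5. Our reduction uses three-layer interactions and needs only the hypergraph theorem of Khot and Saket (2014).

**Network fibers.** Abrahamsen et al. (2021) and Bertschinger et al. (2023) encode polynomial systems in training problems, where the task is to find a fitting parameter. Here that parameter is given, and the encoding must preserve linear subspaces, their dimensions and their division into layers. Interval decompositions were applied to fibers of linear networks by Pepin Lehalleur and Rimányi (2024).

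## 7 CONCLUSION

Unless P = NP, optimizing the best pair of layers gives the best worst-case factor for layerwise oceans in ReLU networks, and coupled oceans admit no factor. Our hard instances are specially constructed. They are consistent with the finding of Lanzillotta and Hofmann that layerwise oceans nearly exhaust the tangent kernel in their trained ReLU networks. They show that a general explanation of that finding must use properties of the training or the data. The exact layerwise threshold for a bounded number of outputs remains open (Remark 11).

## A Theoretical analysis

### A.1 The pairwise construction

For a matrix space $\mathcal G$, write $\mathcal GU=\operatorname{span}\{Gu:G\in\mathcal G,u\in U\}$. We use Theorem 1.5 of Ivanyos et al. (2018):

> Given rational $n\times n$ matrices spanning $\mathcal G$, a deterministic polynomial-time algorithm returns an integer $r$, a rational subspace $U$ with $\dim U-\dim\mathcal GU\ge n-r$, and, for some $t\ge1$, a matrix of rank $rt$ in $\mathcal G\otimes\mathbb Q^{t\times t}$.

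This $U$ maximizes $\dim U-\dim\mathcal GU$ over all real subspaces. Indeed, for any real subspace $U'$, the returned matrix maps $U'\otimes\mathbb R^t$ into $\mathcal GU'\otimes\mathbb R^t$, and its kernel has dimension $(n-r)t$.

*Proof of Theorem 2.* Fix layers $\ell<m$. The response is affine in each layer, so its restriction to $K_\ell\oplus K_m$ is bilinear. In rational bases of the two kernels, each response coordinate has the form $v^\top Gu$. Let $\mathcal G$ be the span of these matrices $G$.

The largest subspace of $K_m$ compatible with $U\subseteq K_\ell$ is $(\mathcal GU)^\perp$. The two subspaces have total dimension

$$
\dim K_m+\dim U-\dim\mathcal GU .
$$

Pad the matrices with zeros to make them square. Zero rows change nothing. Zero columns add their number to the maximum, and an optimal padded subspace projects to an optimal original one. The quoted algorithm therefore solves the problem for this pair of layers.

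Return the best pair. The two largest components of an optimal layerwise subspace form a feasible pair and have total dimension at least $2k^{\rm lw}/(L+1)$. ∎

### A.2 Linear networks

*Proof of Theorem 3.* Here (1) holds with $S_\ell=I$ and $a_\ell=0$. Let $H_\ell$ be the span of the sampled features $h_\ell$.

**Propagated subspaces.** We first recall the description of Lanzillotta and Hofmann. Call subspaces $R_\ell\subseteq\mathbb R^{n_\ell}$ *admissible* if $R_0=0$, $R_{L+1}=0$ and $W_\ell R_{\ell-1}\subseteq R_\ell$. Put

$$
M_\ell(R)=\{A:A(H_{\ell-1}+R_{\ell-1})\subseteq R_\ell\}.
$$

For edits in $\bigoplus_\ell M_\ell(R)$, induction in (1) gives $\delta_\ell\in R_\ell$, so this sum is invariant.

Conversely, let $M$ be layerwise invariant, and let $R_\ell$ span all $\delta_\ell$ produced by edits in $M$. Setting $A_\ell=0$ shows admissibility. Equation (1) then gives $A_\ell(h_{\ell-1}+\delta_{\ell-1})\in R_\ell$, and setting the lower edits to zero gives $A_\ell h_{\ell-1}\in R_\ell$. Hence $M\subseteq\bigoplus_\ell M_\ell(R)$, and

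$$
p-k^{\rm lw}=\min_{R}\sum_{\ell=1}^{L+1}(n_\ell-\dim R_\ell)\dim(H_{\ell-1}+R_{\ell-1}).
$$

For $1\le\ell\le L$, admissibility forces $R_\ell\subseteq E_\ell:=\ker(W_{L+1}\cdots W_{\ell+1})$. Adding $H_\ell\cap E_\ell$ to each such $R_\ell$ preserves admissibility and does not increase the cost. We may thus work in the quotients $\bar E_\ell=E_\ell/(H_\ell\cap E_\ell)$ with the induced maps. Set $E_{L+1}=\bar E_0=\bar E_{L+1}=0$.

Write $r_\ell=\dim H_\ell$, $e_\ell=n_\ell-\dim E_\ell$ and $q_\ell=\dim\bar E_\ell$. Let $x_\ell$ be the dimension of the image $\bar R_\ell\subseteq\bar E_\ell$. The cost is

$$
\sum_{\ell=1}^{L+1}(r_{\ell-1}+x_{\ell-1})(e_\ell+q_\ell-x_\ell). \tag{3}
$$

**Coordinate subspaces suffice.** The interval decomposition theorem (Gabriel, 1972; Crawley-Boevey, 2015) gives bases of the $\bar E_\ell$ that split into disjoint chains. Each induced map sends a basis vector to its successor in its chain, or to zero if the chain ends. Explicitly, let $\phi_{a,b}:\bar E_a\to\bar E_b$ be the composite map. The chains from layer $a$ to layer $b$ start at a basis of a complement of

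$$
\ker\phi_{a,b}+(\operatorname{im}\phi_{a-1,a}\cap\ker\phi_{a,b+1})
\quad\text{in}\quad\ker\phi_{a,b+1}.
$$

These bases are computable in polynomial time.

Order the chains. The *leading chain* of a nonzero vector is the first one on which it has a nonzero coordinate. By row reduction, the vectors of $\bar R_\ell$ have exactly $x_\ell$ leading chains. If a vector's leading chain continues to the next layer, it is also the leading chain of the vector's image. Replacing each $\bar R_\ell$ by the coordinate subspace of its leading chains therefore preserves admissibility and the cost.

**The cut.** Form a directed graph on the basis vectors, a source and a sink. For each $\ell=1,\dots,L+1$, add:

- an arc of capacity $1$ from each basis vector of $\bar E_{\ell-1}$ to each basis vector of $\bar E_\ell$;
- an arc of capacity $r_{\ell-1}$ from the source to each basis vector of $\bar E_\ell$;
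- an arc of capacity $e_\ell$ from each basis vector of $\bar E_{\ell-1}$ to the sink;
- an arc of capacity $r_{\ell-1}e_\ell$ from the source to the sink.

Also join each basis vector to its successor by an arc of infinite capacity. The source sides of finite cuts are exactly the admissible coordinate choices, and the capacity of such a cut is (3). A minimum cut gives an optimal $R$. ∎

### A.3 Programmed networks

A *programmed network* has rational weight matrices and no biases. Each sample prescribes arbitrary nonnegative rational vectors $h_0,\dots,h_L$, and $S_\ell$ is the indicator of the support of $h_\ell$. The response is defined by (1) with $a_\ell=0$.

**Lemma 10 (Exact realization).** From a layered system one can build, in polynomial time, a programmed network with two outputs and an injective linear map $\iota$ from $Y$ to its edits, sending block $\ell$ into layer $\ell$. The samples consist of *tests* and one sample for each polynomial, and:

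1. The response $\Phi$ on the tests vanishes on $\iota(Y)$, and $\ker D\Phi(0)=\iota(Y)$.
2. On the sample for a polynomial $q$, the response to $\iota(y)$ is the pair of values of $q$ at $y$.

Consequently, the invariant subspaces are exactly the images under $\iota$ of the linear subspaces contained in $Z$.

*Proof.* We call the edits in $\iota(Y)$ *intended*.

**Units and weights.** Let $\mathcal M$ contain all monomials of the system and all single variables. A monomial is *terminal* if it contains a variable of block $L+1$. Each layer $0,\dots,L$ has a pair of units $(\mu,+),(\mu,-)$ for every $\mu\in\mathcal M$, and one *bus* unit $t$. Put $\omega=(1,-1)^\top$ and $\Pi=\omega\omega^\top/2$.

For $1\le\ell\le L$, define the $2\times2$ submatrix from pair $\mu$ to pair $\mu$ as follows.

- If $\mu$ contains a variable $y$ of block $\ell$, its base value is $0$ and its intended edit is $y\Pi$.
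- Otherwise its base value is $\Pi$ and its intended edit is $0$.

Row $t$ of $W_\ell$ consists of ones. All other base weights and intended edits are zero.

In layer $L$, each unit of a terminal pair also gets a *mirror*, with the same incoming base weights and intended edits. The readout columns are given below, where $y\in\mathbb R^2$ is the value of the last-block variable in $\mu$.

| Unit of layer $L$ | Base column | Intended edit |
|---|---|---|
| $(\mu,\pm)$ with $\mu$ terminal | $e_1$ | $\pm y/2$ |
| its mirror | $e_2$ | $\mp y/2$ |
| any other unit | $e_1+e_2$ | $0$ |

Every variable occurs, so $\iota$ is injective.

**Tests.** Activations not mentioned are zero.

For the readout, take every set $Q$ of one or two units of layer $L$ whose intended columns sum to zero identically. Its test has $h_L=\mathbf 1_Q$.

For $1\le\ell\le L$, take every set $P$ of one or two non-mirror units of layer $\ell$ and every set $Q$ of one or two units of layer $\ell-1$ such that

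$$
\mathbf 1_P^\top A_\ell\mathbf 1_Q=0 \tag{4}
$$

holds for all intended $A_\ell$. The test has $h_{\ell-1}=\mathbf 1_Q$. It has activation $1$ on $P$, on the mirrors of units in $P$, and on the buses of layers $\ell+1,\dots,L$.

The equations (4) characterize the intended matrices on the non-mirror rows. Singletons force all entries with intended value zero to vanish. Next take an entry with intended value $y/2$ and one with intended value $-y/2$. If they belong to the same pair, they share a row or a column. If they belong to different pairs, the other two entries of their rectangle have intended value zero. In both cases their rectangle is a test and forces them to be opposite. Since every variable occurs with both signs, all its entries are determined by one number.

**Proof of part 1.** A readout test has response $A_{L+1}\mathbf 1_Q$. By the same sign argument, these responses vanish exactly when $A_{L+1}$ is intended.

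Now consider a test for layer $\ell\le L$, and suppose that the edits above layer $\ell$ are intended. All activations below layer $\ell-1$ vanish, so $\delta_{\ell-1}=0$ and $\delta_\ell=S_\ell A_\ell\mathbf 1_Q$.

If $\ell<L$, the next bus sums $\delta_\ell$ and the later buses copy the sum. Intended edits vanish on the bus rows and on the bus column of the readout. The response is therefore $(e_1+e_2)\mathbf 1_P^\top A_\ell\mathbf 1_Q$.

If $\ell=L$, let $A'$ consist of the non-mirror rows of $A_L$. Obtain $A''$ from $A'$ by replacing each row that has a mirror with the mirror's row. Mirrors cancel in $A_{L+1}h_L$, so the response is

$$
\big(\mathbf 1_P^\top A'\mathbf 1_Q,\ \mathbf 1_P^\top A''\mathbf 1_Q\big)^\top+A_{L+1}\delta_L .
$$

The last term is quadratic in the edit and vanishes when $A'=A''$. The linear term vanishes on all tests exactly when both $A'$ and $A''$ are intended. In that case they are equal, because they share the rows of all nonterminal monomials, and each variable of block $L$ is such a monomial.

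These formulas show that $\Phi$ vanishes on intended edits. Downward induction on $\ell$ shows that every edit in $\ker D\Phi(0)$ is intended.

**Proof of part 2.** Write $q=\sum_\mu c_\mu\mu$. For each $\mu$ with $c_\mu\ne0$, let $f$ be its lowest block.

- In layer $f-1$, give pair $\mu$ the activations $(2c_\mu,0)$ if $c_\mu>0$, and $(0,-2c_\mu)$ otherwise.
- In layers $f,\dots,L$, give it $(1,1)$, except that a nonterminal pair gets $(1,0)$ in layer $L$.

All other activations, including buses and mirrors, are zero. Under an intended edit, different pairs then do not interact.

If $f=L+1$, the pair contributes $c_\mu y$ directly to the readout. Otherwise its preactivation change in layer $f$ is $c_\mu y\,\omega$, where $y$ is its first variable. We have $\Pi(1,1)^\top=0$ and $\Pi\omega=\omega$. Its preactivation change in layer $L$ is therefore $c_\mu\mu'\omega$, where $\mu'$ is the product of its variables from blocks $1,\dots,L$.

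For a nonterminal pair, only the first unit is active, and the contribution is $c_\mu\mu'(e_1+e_2)$. For a terminal pair, the base readout annihilates $\omega$, and the edit contributes $c_\mu\mu'y$, with $y\in\mathbb R^2$ its last variable. Summing over $\mu$ proves part 2.

Finally, an invariant subspace lies in $\ker D\Phi(0)=\iota(Y)$, where the response vanishes exactly on $\iota(Z)$. ∎

### A.4 Replication and control

*Proof of Theorem 5.* Start from Lemma 10. Write $n_\ell$ for the widths of that network, $s_0$ for its number of samples, and $h_{\ell,i}$ and $\Delta_i$ for the activations and response on sample $i$.

**Replication.** We use the standard packing by lines from the theory of transversal designs. Replace each unit $v$, including inputs and outputs, by copies $(v,j)$ with $j\in\{1,\dots,N\}$. Give every edge from a copy of $u$ to a copy of $v$ the weight $W_\ell[v,u]$. Call these units and weights the *core*.

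For $(a,b)\in\mathbb Z_N^2$, let $j_\ell\in\{1,\dots,N\}$ represent $a+\ell b$ modulo $N$. Sample $(i,a,b)$ prescribes $h_{\ell,i}$ in copy $j_\ell$ of layer $\ell\le L$, and zero in the other copies.

A core edit in layer $\ell$ is an $N\times N$ array of submatrices $A_\ell^{j',j}$. For each $\ell$, the map $(a,b)\mapsto(j_{\ell-1},j_\ell)$ is a bijection. A core edit is thus a tuple of $N^2$ edits of the original network,

$$
w^{ab}=\big(A_\ell^{j_\ell,j_{\ell-1}}\big)_{\ell=1}^{L+1}.
$$

Define $\hat\iota$ by applying $\iota$ in each component. By (1), the response on sample $(i,a,b)$ at output copy $j$ is

$$
\Delta_i\big(A_1^{j_1,j_0},\dots,A_L^{j_L,j_{L-1}},A_{L+1}^{j,j_L}\big). \tag{5}
$$

For $j=j_{L+1}$ this equals $\Delta_i(w^{ab})$.

**Control.** Add $c=s_0+2L$ control units to each layer $0,\dots,L-1$. On sample $(i,a,b)$ their input is the positive vector

$$
(\mathbf 1+e_i,\ j_1,\ j_1^2,\ \dots,\ j_L,\ j_L^2).
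$$

Identity weights copy it through these layers. The control units have zero biases and zero base weights from the core.

Obtain $\zeta_{\ell,i}$ from $h_{\ell,i}$ by replacing its zeros with $-1$. Let $B$ exceed every prescribed activation. For a hidden core unit $(v,j)$ in layer $\ell$, the quantity

$$
\zeta_{\ell,i}[v]-(W_\ell h_{\ell-1,i})[v]-B(j-j_\ell)^2
$$

is an affine function of the control vector. Use that function for the unit's control weights and bias. By induction, its preactivation is $\zeta_{\ell,i}[v]-B(j-j_\ell)^2$. This is nonzero, and its ReLU is the prescribed activation. With zero readout biases, we obtain a ReLU instance whose response to core edits is (5).

**Counting.** Put $C=\sum_{\ell=1}^{L+1}(n_\ell+c)(n_{\ell-1}+c+1)$. There are at most $CN^2$ parameters, and at most $CN$ lie outside the core.

If $M\subseteq Z$ is layerwise and all $w^{ab}$ lie in $\iota(M)$, then the argument of (5) also lies in $\iota(M)$. This proves (a).

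Intersecting an invariant subspace $\hat M$ with the core edits removes at most $CN$ dimensions. By (5), each of the $N^2$ projections of the intersection is invariant for the original programmed network. By Lemma 10, each lies in $\iota(Z)$. This proves (b). The dimension of the intersection is at most the sum of the dimensions of its projections, which gives (2). ∎

### A.5 Layerwise lower bounds

*Proof of Proposition 6.* Give blocks $1,\dots,L$ each $2m+2$ variables, and give block $L+1$ exactly $m+1$ variables. Then $\dim Y_\ell=2m+2$ for every $\ell$. Mark one variable in each block. The polynomials are the products of a marked variable with any variable from another block.

Setting the marked variables to zero shows $k^{\rm lw}(Z)\ge2m(L+1)$. Each $Y_\ell$ lies in $Z$. No larger subspace containing $Y_\ell$ lies in $Z$: it would contain a point that is nonzero both at the marked variable of block $\ell$ and in another block.

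Apply Theorem 5 with $N\ge C$. A greedy run starting at layer $\ell$ contains $K_\ell$, which contains $\hat\iota(Y_\ell^{N^2})$ by (a). By (b) and the preceding paragraph, its dimension is at most $(2m+2)N^2+CN\le(2m+3)N^2$. On the other hand, $k^{\rm lw}\ge2m(L+1)N^2$. Choose $m\ge3/(2\eta)$. ∎

The next proof uses Theorem 1.2 of Khot and Saket (2014), in the decision form of their Section 1.1. A vertex set is *independent* if it contains no hyperedge.

> For every fixed $\gamma>0$, it is NP-hard to distinguish 3-uniform hypergraphs on $n$ vertices that have two disjoint independent sets covering at least $(1-\gamma)n$ vertices from those in which every independent set has fewer than $\gamma n$ vertices.

*Proof of Theorem 7.* Given such a hypergraph, form *labels* $(\ell,v,c)$, where $1\le\ell\le L+1$, $v$ is a vertex and $c\in\{0,1\}$ is a color. The following sets of labels are *forbidden*:

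- $\{(\ell,v,0),(m,v,1)\}$ whenever $\ell\ne m$;
- $\{(\ell_1,v_1,c),(\ell_2,v_2,c),(\ell_3,v_3,c)\}$ whenever the three layers are distinct and $\{v_1,v_2,v_3\}$ is a hyperedge.

Let $\alpha$ be the largest size of a label set containing no forbidden set.

Give each label two variables in block $\ell$ if $\ell\le L$, and one variable if $\ell=L+1$. Each label then owns two coordinates of $Y$. For every forbidden set, include all products of one variable from each member. A point lies in $Z$ exactly when its nonzero labels contain no forbidden set. Thus $Z$ is a finite union of coordinate subspaces. A real subspace contained in a finite union of subspaces lies in one of them, so

$$
k(Z)=k^{\rm lw}(Z)=2\alpha .
$$

**Completeness.** Suppose disjoint independent sets $I_0,I_1$ cover at least $(1-\gamma)n$ vertices. The labels $(\ell,v,c)$ with $v\in I_c$ contain no forbidden set. Hence $\alpha\ge(L+1)(1-\gamma)n$.

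**Soundness.** Suppose every independent set has fewer than $\gamma n$ vertices, and let $T$ contain no forbidden set. Let $I_c$ consist of the vertices that occur in $T$ with color $c$ in at least three layers. If $I_c$ contained a hyperedge, we could choose distinct layers for its three vertices, which is forbidden. So $|I_c|<\gamma n$.

If a vertex occurs in $T$ with both colors, the forbidden pairs put all its occurrences in one layer, and it contributes exactly two labels. Any other vertex outside $I_0\cup I_1$ also contributes at most two. A vertex in $I_0\cup I_1$ contributes at most $L+1$. Therefore

$$
\alpha\le2n+2(L+1)\gamma n .
$$

**The gap.** Take a small rational $\gamma$ and apply Theorem 5 with a polynomially bounded $N\ge\max\{2,C/\gamma,C^{1/\eta}\}$. Put

$$
\kappa=4\big(1+(L+2)\gamma\big)nN^2 .
$$

By (2), the soundness case gives $k\le\kappa$. The completeness case gives

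$$
\frac{k^{\rm lw}}{\kappa}\ge\frac{L+1}{2}\cdot\frac{1-\gamma}{1+(L+2)\gamma},
$$

which is at least $(L+1)/2-\eta$ once $\gamma$ is small enough in terms of $L$ and $\eta$. Finally, $p\le N^{2+\eta}$, so $p^{1-\eta}\le N^2\le\kappa$. ∎

**Remark 11 (One output).** Run the same reduction with block $L+1$ empty. All base readout weights are then $1$, and intended edits fix the readout. Delete all outputs but one, and count the remaining $O(N)$ readout weights as lying outside the core. Parts (a) and (b) of Theorem 5 hold with the same proof, and the count above has $L$ in place of $L+1$. For one output and $L\ge3$, the best factor thus lies between $L/2$ and $(L+1)/2$, unless P = NP.

### A.6 Radius and tolerance

*Proof of Corollary 8.* Consider the programmed network behind Theorem 7, with full response $\Delta$ and test response $\Phi$. Extend the coordinates $y$ on $\iota(Y)$ to rational linear coordinates $(y,\nu)$ on all its edits. Use maximum norms.

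By part 1 of Lemma 10, $\Phi(y,0)=0$ and $D\Phi(0)$ is injective in $\nu$. Cramer's rule and derivative bounds on the unit cube give an integer $\Lambda\ge1$, computable in polynomial time, such that whenever $\|(y,\nu)\|\le\rho\le1$,

$$
\|\Phi(y,\nu)\|\ge(\Lambda^{-1}-\Lambda\rho)\|\nu\|,
\qquad
\|\Delta(y,\nu)-\Delta(y,0)\|\le\Lambda\|\nu\|. \tag{6}
$$

The preactivations of the ReLU instance are nonzero rationals. We can therefore compute $\rho_0>0$, of polynomial bit length, such that core edits of Euclidean norm at most $\rho_0$ change no gate. Choose $0<\rho\le1/(2\Lambda^2)$, also of polynomial bit length, so that this ball contains the cube $\{w:\|w^{ab}\|\le\rho\text{ for all }a,b\}$.

In case (B), let $M$ be any subspace of dimension greater than $\kappa$. Its intersection with the core edits has dimension $m>N^2k(Z)$. A vertex of the section of the cube by this intersection has at least $m$ coordinates equal to $\pm\rho$. Some component $(y,\nu)$ of the vertex has more than $k(Z)$ such coordinates.

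- If $\|\nu\|\ge\rho^4$, then (6) gives $\|\Phi(y,\nu)\|\ge\rho^4/(2\Lambda)\ge\rho^5$.
- Otherwise all those coordinates belong to $y$. The coordinate subspace they span is not contained in $Z$, so one monomial equation uses only these coordinates. It has degree at most three. By (6), $\|\Delta(y,\nu)\|\ge\rho^3-\Lambda\rho^4\ge\rho^5$.

By (5), $M$ contains a core edit of Euclidean norm at most $\rho_0$ that changes the true outputs by at least $\rho^5/s$ in root-mean-square norm. In case (A), the constructed layerwise subspace consists of core edits and is exactly flat up to radius $\rho_0$.

Put $\lambda=r/\rho_0$. Multiply all weights by $\lambda$, all inputs by $\lambda'>0$, and the biases of layer $\ell$ by $\lambda'\lambda^\ell$. The true response to a core edit $\lambda w$ is now $\lambda'\lambda^{L+1}$ times the former response to $w$. Taking $\lambda'>\varepsilon s/(\rho^5\lambda^{L+1})$ proves both claims. ∎

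### A.7 Coupled oceans

*Proof of Theorem 9.* The NP-complete Partition problem asks whether given positive integers $g_1,\dots,g_m$ admit signs with $\sum_i\pm g_i=0$ (Karp, 1972). Take variables $y_i$ in block 1 and $y_i'$ in block 2, and leave block 3 empty. Use the polynomials

$$
y_i-y_i'\quad(1\le i\le m),\qquad y_iy_i'-y_1y_1'\quad(2\le i\le m),\qquad\sum_i g_iy_i .
$$

If suitable signs exist, $Z$ contains a line. Otherwise $Z=\{0\}$. In both cases, no nonzero point of $Z$ lies in a single block.

Apply Lemma 10 with $L=2$, followed by the replication step of Appendix A.4. All base readout weights are $1$, so we keep only one output. From now on, *core weights* means the replicated matrices $W_1,W_2$. By (5) and Lemma 10, a subspace of edits to these weights is invariant exactly when it lies in $\hat\iota(Z^{N^2})$. We supply the activations by new controls, all of whose parameters will be forced to stay fixed.

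**The network.** For each second-layer unit $v$, add two first-layer *selectors* $c_v,c_v'$. Give every first-layer unit a private input coordinate. Write $\xi$ for the core inputs and $h$ for the core activations in the first layer. For a first-layer core unit $u$, a selector $c$ and a second-layer unit $v$, the preactivations are

$$
z_u=W_1[u,:]\,\xi+x_u,\qquad z_c=x_c,\qquad z_v=W_2[v,:]\,h+h_{c_v}+h_{c_v'}-B .
$$

The output is $\sum_vh_v$. Choose $B\ge2$ larger than every entry of $W_2h$ on the programmed samples.

Each programmed sample can be realized with nonzero preactivations. The private inputs set the first-layer preactivations freely. We activate $c_v$, at the required level, exactly when $v$ should be active.

**Additional samples.** Fix one copy $t$ of the second-layer bus. Consider the following sets of active hidden units:

1. the empty set;
2. $\{v,c\}$ or $\{v,c,c^*\}$, where $c$ is either selector of $v$ and $c^*$ is any other selector in the network;
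3. $\{t,c_t,u\}$, where $u$ is a first-layer core unit.

To realize a pattern, take $\xi=0$. Give $c$ or $c_t$ the private input $2B$, give the other active first-layer unit (if any) the private input $1$, and set the remaining private inputs to $-1$. Add this input to the dataset, together with its translates by $1/2$ along each input coordinate. For pattern 3, translate only along private coordinates. Core weights have absolute value at most one, so the translates keep their pattern and have nonzero preactivations.

Intended edits have zero response on the new samples. In patterns 1 and 2, no first-layer core unit is active. In pattern 3, $\xi=0$ and row $t$ is not edited.

**Only core weights can move.** Suppose the frozen outputs are constant along $\theta_0+\tau w$. On each pattern the frozen output is an affine function of the input, and we have sampled an affine basis. Its coefficients are therefore constant in $\tau$. For pattern 3, this applies to its restriction to $\xi=0$. Below, all weights and preactivation functions are the edited ones.

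Pattern 1 shows that the output bias is constant. Pattern $\{v,c\}$ then shows that

$$
V_v\big(W[v,c]\,z_c+\beta_v\big)
$$

is constant in $\tau$, where $V_v$ is the readout weight and $\beta_v$ is the bias of $v$. The coefficient of $x_c$ is a product of three affine functions of $\tau$ and is identically $1$. Each factor is thus constant. Hence $V_v=W[v,c]=1$, and $z_c+\beta_v$ is constant.

This holds for both selectors of $v$. Pattern $\{v,c_v,c_v'\}$ shows that $z_{c_v}+z_{c_v'}+\beta_v$ is constant too. Subtracting, we find that $z_{c_v}$, $z_{c_v'}$ and $\beta_v$ are separately constant. Pattern $\{v,c,c^*\}$ now shows that $W[v,c^*]\,x_{c^*}$ is constant, which fixes the remaining selector weights.

Finally, pattern 3 shows that $W[t,u]\,z_u|_{\xi=0}$ is constant. Its coefficient of $x_u$ is a product of two affine functions of $\tau$ and is identically $1$. So $W[t,u]=1$, and the bias and private-input weights of $u$ are constant.

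Thus $w$ moves only core weights. The invariant subspaces of the ReLU instance are exactly the linear subspaces contained in $\hat\iota(Z^{N^2})$. It follows that $k^{\rm lw}=0$, that $k\ge N^2$ if the Partition instance has a solution, and that $k=0$ otherwise.

All widths are at most $N$ times a polynomial in $m$, so $p\le C'N^2$ with $C'$ polynomial in $m$. A polynomially bounded $N\ge(C')^{1/\eta}$ gives $N^2\ge p^{1-\eta}$. ∎
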